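\documentclass[10pt]{article}
\usepackage[body={6.4in,8.7in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ob}{{\bar b}}
\newcommand{\Pack}{\mathrm{Pack}}
\SetKwInOut{Input}{Input}

\title{Polynomial-time Algorithms for Quadratic Maximization\\ with Matroid and Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider 0-1 quadratic maximization with nonnegative weights, in which a feasible subset of $n$ elements earns a profit for each pair that it contains. Under a size constraint this is the densest $k$-subgraph problem, which can be approximated within $O(n^{1/4+\epsilon})$. The known factors for other constraints are much worse: $O(n^{2/5+\epsilon})$ for a knapsack, and $O(n^{1/3})$ for a partition matroid, where the problem is Max 2-CSP. We give a deterministic polynomial-time algorithm with factor $O(n^{2-\sqrt3+\epsilon})$, where $2-\sqrt3<0.268$. It applies to every matroid, to matchings, and to any fixed number of matroid and knapsack constraints. For knapsack constraints alone we obtain $O(n^{1/4+\epsilon})$, so the quadratic knapsack problem has the same guarantee as the densest $k$-subgraph problem. For satisfiable Label Cover we improve the exponent from about $0.233$ to $1/5+\epsilon$. Our main tool is a nested sequence of subgraphs that trades the number of candidate edges against the number of optimal edges at a decreasing rate.
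\end{abstract}

\section{Introduction}
In \emph{0-1 quadratic maximization}, we choose a feasible set of elements so as to maximize the total weight of the pairs inside it. The elements may be workers, for example, and the weights the benefits of their collaboration. The best understood case is the \emph{densest $k$-subgraph problem} (D$k$S), where the weights are nonnegative and any $k$ elements are feasible~\cite{FKP}. Bhaskara et al.~\cite{BCCFV} introduced the log-density method to approximate it within a factor $O(n^{1/4+\epsilon})$.

Quadratic maximization is also a subroutine in pure exploration. Kuroki et al.~\cite{Kuroki} identify the best $k$ arms from full-bandit feedback with a stopping rule that maximizes a confidence width. They regard this as a uniform quadratic knapsack problem, make its weights nonnegative, and call a D$k$S oracle. Their extension to matroids and matchings is conditional on an approximation algorithm for those constraints. This raises the question of what can take the place of the D$k$S oracle when the constraint is no longer a size constraint.

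Two classical problems are special cases of the question. The first is the \emph{quadratic knapsack problem} (QKP)~\cite{GHS}. To our knowledge, its best factor is $O(n^{2/5+\epsilon})$, due to Taylor~\cite{Taylor}. The second is \emph{Max 2-CSP} over an arbitrary alphabet, also known as MaxRep. Here the $n$ elements are the pairs of a variable and a label, and a partition matroid allows one label for each variable. Peleg~\cite{Peleg} gave the factor $O(\sqrt n)$, and Charikar, Hajiaghayi, and Karloff~\cite{CHK} improved it to $O(n^{1/3})$ in 2009. We know of no later improvement for general instances.

Better factors are known under additional assumptions, such as density~\cite{MMdense}. For satisfiable instances with projection constraints (Label Cover), Manurangsi and Moshkovitz~\cite{MM} obtained the exponent $1/4$, and Chlamt\'a\v{c} et al.~\cite{CMMV} reduced it to about $0.233$. The latter work also identified the log-density exponents, $1/4$ for Max 2-CSP and $3-2\sqrt2$ for Label Cover, and attained them in semi-random models.

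In this paper, we treat worst-case instances under all of these constraints. The main difficulty is that a dense subgraph need not be useful, since its vertices may be many labels of a few variables. The analysis of~\cite{BCCFV} stops as soon as it meets a dense subgraph, and hence it does not carry over to matroids.

\paragraph{Our Contribution.}
We prove the following for every fixed $\epsilon>0$.

(i) We give an $O(n^{2-\sqrt3+\epsilon})$-approximation under any $p$-extendible constraint together with $q$ knapsack constraints, for fixed $p$ and $q$ (Theorem~\ref{thm:main}). This covers matroids, matroid intersections, and matchings. It lowers the exponent for Max 2-CSP from $1/3$ to less than $0.268$.

(ii) With knapsack constraints only, we give an $O(n^{1/4+\epsilon})$-approximation in $n^{O(1/\epsilon)}$ time (Theorem~\ref{thm:main}). Any smaller exponent for QKP would also improve the state of the art for D$k$S.

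(iii) We give an $O(n^{1/5+\epsilon})$-approximation for satisfiable Label Cover (Theorem~\ref{thm:lc}).

Results (i) and (iii) fall short of the log-density exponents, and their running times are polynomials whose degree grows very quickly with $1/\epsilon$. All results concern nonnegative weights, so they do not remove the loss that~\cite{Kuroki} incurs in making a signed matrix nonnegative. The proofs are collected in Appendix~\ref{apx:proofs}.

\section{Preliminaries}
\paragraph{Problem definition.}
Let $W=(w_{ij})$ be a symmetric nonnegative $n\times n$ matrix, and let $\kappa_{\ell i}\ge0$ be costs. Let $\cI\subseteq 2^{[n]}$ be a $p$-extendible system given by a membership oracle (see Appendix~\ref{apx:ext}). Its members are called \emph{independent}. We consider
\[
\text{QP:}\quad \text{max.}\ \sum_{i,j\in M}w_{ij}\quad
\text{s.t.}\ \ M\in\cI,\quad \sum_{i\in M}\kappa_{\ell i}\le 1\ \ (\ell=1,\dots,q),
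\]
where $p,q\ge1$ are constants. An \emph{$R$-approximation} returns a feasible set whose value is at least $1/R$ times the optimum. The objective is monotone, so for a matroid without knapsacks we may equally require $M$ to be a basis. We assume that $n$ exceeds a constant depending on $\epsilon$, $p$, and $q$, since smaller instances can be solved by enumeration.

A \emph{Label Cover} instance is a 2-CSP on a simple bipartite graph of variables. On each edge, every label of the endpoint on side $2$ is consistent with at most one label of the endpoint on side $1$. As for Max 2-CSP, $n$ denotes the total number of variable--label pairs.

\paragraph{Technical tools.}
We use an exchange property of $p$-extendible systems. For $X,Y\in\cI$, one can find in polynomial time a set $Z\subseteq Y\setminus X$ such that
\begin{equation}\label{eq:exchange}
|Z|\le p|X\setminus Y|\quad\text{and}\quad X\cup(Y\setminus Z)\in\cI .
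\end{equation}
The \emph{contraction} $\cI/U$ by $U\in\cI$ consists of the sets $X$ disjoint from $U$ with $X\cup U\in\cI$. It is again $p$-extendible.

The procedure $\Pack(A,s)$ greedily grows an independent set among the unused elements of $A$. If the set reaches size $s$, it is declared a \emph{block}, its elements are marked as used, and the procedure starts again. If the set becomes maximal earlier, the procedure stops. We also write $\Pack(A,s)$ for the union of the blocks. By~\eqref{eq:exchange}, every independent $S\subseteq A$ satisfies
\begin{equation}\label{eq:pack}
|S\setminus \Pack(A,s)|\le p(s-1).
\end{equation}
In particular, $\Pack(A,\lceil |S|/p\rceil)$ has at least one block if $S\ne\emptyset$.

In a graph, $N(A)$ is the set of neighbors of $A$, and $\deg_B(u)=|N(u)\cap B|$. We put $e(A,B)=\sum_{u\in A}\deg_B(u)$ and $L=1+\log_2n$. A \emph{dyadic class} of positive numbers is an interval $[2^i,2^{i+1})$.

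\paragraph{Computational hardness.}
QP contains D$k$S. Under the exponential time hypothesis, D$k$S has no polynomial-time $n^{1/(\log\log n)^C}$-approximation for some constant $C$~\cite{Manurangsi}. The dense-versus-random conjecture (see, e.g.,~\cite{CDM}) implies that the exponent $1/4$ is optimal for it.

\section{Pair Efficiency Maximization}
In this section, we solve a bipartite subproblem. We are given a bipartite graph $G$ with sides $V_1,V_2$ of at most $n$ vertices each. For $b\in\{1,2\}$, we are also given a $p$-extendible system $\cI_b$ on $V_b$ and an integer $1\le k_b\le|V_b|$. We write $\ob=3-b$. A \emph{pair} $(M_1,M_2)$ consists of nonempty sets $M_b\in\cI_b$ with $|M_b|\le k_b$. Its \emph{efficiency} is
\[
\frac{e(M_1,M_2)}{|M_1|/k_1+|M_2|/k_2}.
\]
We seek a pair whose efficiency is comparable to the largest number of edges in any pair.

\paragraph{Size constraints.}
Suppose first that every set is independent. Algorithm~\ref{alg:walk} uses the operations of the caterpillar algorithm of Bhaskara et al.~\cite{BCCFV}. Its thresholds and its analysis depend on the current side, so that an imbalance between $k_1$ and $k_2$ causes no loss.

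\begin{algorithm}[t]
\caption{Neighborhood Search}\label{alg:walk}
\Input{Graph $G$, sizes $k_1,k_2$, accuracy $0<\epsilon\le1/16$}
$R\leftarrow n^{1/4+\epsilon}$\;
$T_b\leftarrow$ the $k_b$ vertices of largest degree in $V_b$, and $G'\leftarrow G-T_1-T_2$\;
\For{$m=1,\dots,k_1k_2$}{
$\theta\leftarrow m/(Rk_1k_2)$\;
List $T_1$, $T_2$, and all sets obtained from a singleton of $G'$ by at most $\lceil 3/\epsilon\rceil$ of the following operations in $G'$, where $A\subseteq V_b$ is the current set:\\
\quad(1) $A\mapsto\{u\in A:\deg_B(u)\ge R\theta k_\ob/16\}$, where $B=\{v:\deg_A(v)>4\theta\max(|A|,k_b)\}$;\\
\quad(2) $A\mapsto A\cap N(v)$ for a vertex $v$;\\
\quad(3) $A\mapsto N(A)$\;
\For{each nonempty listed $A\subseteq V_b$ and $s=1,\dots,|V_\ob|$}{
$B\leftarrow$ the $s$ vertices of $V_\ob$ with the most neighbors in $A$\;
$M_b\leftarrow$ the $\min(|A|,k_b)$ vertices of $A$ with the most neighbors in $B$\;
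$M_\ob\leftarrow$ the $\min(s,k_\ob)$ vertices of $B$ with the most neighbors in $M_b$\;
}}
\Return the most efficient pair $(M_1,M_2)$ found
\end{algorithm}

\begin{theorem}\label{thm:free}
Suppose that $\cI_b=2^{V_b}$ for $b=1,2$, and let $(O_1,O_2)$ be any pair. Algorithm~\ref{alg:walk} runs in $n^{O(1/\epsilon)}$ time and returns a pair of efficiency at least $e(O_1,O_2)/(2n^{1/4+\epsilon})$.
\end{theorem}

\paragraph{General constraints.}
Algorithm~\ref{alg:closure} builds a family of vertex sets by filtering according to degree and by packing. It then tries all pairs of blocks. Its depth $D$ is a constant that depends only on $\epsilon$ (see Appendix~\ref{apx:general}).

\begin{algorithm}[t]
\caption{Filtering and Packing}\label{alg:closure}
\Input{Graph $G$, systems $\cI_1,\cI_2$, sizes $k_1,k_2$, depth $D$}
$\cF_0\leftarrow\{V_1,V_2\}\cup\{\{v\}:v\in V_1\cup V_2\}$\;
\For{$d=0,\dots,D-1$}{
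$\cF_{d+1}\leftarrow\cF_d$\;
Add $\{u\in A:x\le\deg_B(u)<2x\}$ for all $A,B\in\cF_d$ on opposite sides and $x\in[n]$\;
Add $\Pack(A,s)$ for all $A\in\cF_d$ and $s\in[n]$\;
}
$\mathcal{B}_b\leftarrow$ all blocks of $\Pack(A,s)$ with $A\in\cF_D$, $A\subseteq V_b$, and $s\in[k_b]$\;
\Return the most efficient pair in $\mathcal{B}_1\times\mathcal{B}_2$
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $(O_1,O_2)$ be any pair. Algorithm~\ref{alg:closure} runs in polynomial time and returns a pair of efficiency at least $e(O_1,O_2)/n^{2-\sqrt3+\epsilon}$.
\end{theorem}

The analysis follows nested sets $A_b\in\cF_D$ and subsets $S_b\subseteq A_b\cap O_b$. For a slowly decreasing parameter $c$, we choose them to nearly maximize
\[
e(S_1,S_2)^{1+c}/e(A_1,A_2).
\]
Maximality prevents $S_b$ from concentrating on any set that we choose later. Consequently, each step has opposite effects on two quantities. A unit decrease in the logarithm of the optimal degree accounts for at least $c$ units of $\log n$. A unit decrease in the logarithmic density gap between $(S_1,S_2)$ and $(A_1,A_2)$ accounts for at least $1/c$ units. If no efficient pair exists, the gap cannot decrease faster than the degrees, and so the two costs cannot both be small.

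Maximizing such a ratio to obtain a spread set is a familiar device, as in~\cite{ALWZ}. Varying the parameter to obtain a chain resembles the construction of principal partitions~\cite{Fujishige}.

The same algorithm performs better when the neighborhoods on one side lie inside the solution.

\begin{theorem}\label{thm:closed}
Let $(O_1,O_2)$ be a pair such that $N(O_2)\subseteq O_1$ and every vertex of $O_2$ has degree at most $4L^2e(O_1,O_2)/k_2$. Then Algorithm~\ref{alg:closure} returns a pair of efficiency at least $e(O_1,O_2)/n^{1/5+\epsilon}$.
\end{theorem}

\section{Main Algorithm}
We now use these subroutines to solve QP. As in~\cite{Taylor}, we group weights and costs into dyadic classes. This leaves an unweighted graph and two cost classes $V_1,V_2$, which we regard as disjoint copies. For each choice of the classes and of $k_1,k_2$, we run Algorithm~\ref{alg:main}, and we keep the best output. Diagonal weights and very expensive elements are handled separately as linear problems.

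\begin{algorithm}[t]
\caption{Greedy Accumulation of Pairs}\label{alg:main}
\Input{Unweighted graph, cost classes $V_1,V_2$, sizes $k_1,k_2$}
$U_1,U_2\leftarrow\emptyset$\;
\While{$|U_1|/k_1+|U_2|/k_2<1/(4pL^4)$}{
Delete from $V_b$ each $v$ with $\{v\}\notin\cI/U_b$, and leave the loop if no edge remains\;
Find a pair $(M_1,M_2)$ for the systems $\cI/U_1$ and $\cI/U_2$ by Algorithm~\ref{alg:walk} or~\ref{alg:closure}\;
$U_b\leftarrow U_b\cup M_b$ for $b=1,2$\;
}
Convert $U_1,U_2$ into one independent set $M$ (Step 3 in Appendix~\ref{apx:main})\;
Split $M$ into $O(q)$ parts, each using at most half of every budget\;
\Return the best union of at most two parts
\end{algorithm}

The conversion step needs care. Two independent sets may be joined by a perfect matching even though no independent set contains two of its edges. Gaps of this kind are known from matroid matching~\cite{LSV}. We show that sampling one side succeeds unless the graph is very sparse, in which case a greedy matching is good enough.

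\begin{theorem}\label{thm:main}
For fixed $\epsilon>0$, $p$, and $q$, QP has a deterministic polynomial-time $O(n^{2-\sqrt3+\epsilon})$-approximation. If $\cI=2^{[n]}$, it has a deterministic $O(n^{1/4+\epsilon})$-approximation that takes $n^{O(1/\epsilon)}$ arithmetic operations.
\end{theorem}

To express Max 2-CSP as QP, let $w_{ij}$ be the total weight of the constraints satisfied by the variable--label pairs $i$ and $j$. We obtain the following.

\begin{corollary}
Weighted Max 2-CSP has a polynomial-time $O(n^{0.268})$-approximation. QKP has a polynomial-time $O(n^{1/4+\epsilon})$-approximation for every fixed $\epsilon>0$.
\end{corollary}

In a satisfiable Label Cover instance, a correct label on side $2$ is consistent only with correct labels on side $1$. Theorem~\ref{thm:closed} therefore applies.

\begin{theorem}\label{thm:lc}
For fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm that satisfies an $\Omega(n^{-1/5-\epsilon})$ fraction of the constraints of any satisfiable Label Cover instance.
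\end{theorem}

\section{Conclusion}
We gave approximation algorithms for nonnegative quadratic maximization under matroid, matching, and knapsack constraints. They improve the known exponents for QKP, Max 2-CSP, and satisfiable Label Cover. Under the dense-versus-random conjecture, the best exponent is $1/4$ for QKP and lies between $1/4$ and $2-\sqrt3$ for matroids.

Closing the latter gap is open. Our analysis loses only through the constant $3/4$ in Lemma~\ref{lem:calculus}, which arises because the two sides may take turns in losing degree. With the constant $1$ it would give the exponent $1/4$. Other directions are to reach $3-2\sqrt2$ for Label Cover, and to extend the matroid guarantee to the signed matrices that define confidence ellipsoids.

\appendix
\section{Definition of Extendible Systems}\label{apx:ext}
Let $\cI$ be a nonempty family that is closed under taking subsets. Following Mestre~\cite{Mestre}, we call it \emph{$p$-extendible} if, whenever $X\subseteq Y\in\cI$ and $X\cup\{i\}\in\cI$, there is $Z\subseteq Y\setminus X$ with $|Z|\le p$ and $(Y\setminus Z)\cup\{i\}\in\cI$. Matroids are $1$-extendible, matchings are $2$-extendible, and an intersection of $p$ matroids is $p$-extendible.

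To obtain~\eqref{eq:exchange}, start from $X\cap Y\subseteq Y$ and insert the elements of $X\setminus Y$ one at a time. Each set to be removed is found by trying all subsets of size at most $p$. If $X$ is a maximal independent subset of $A$ and $Y\subseteq A$ is independent, then~\eqref{eq:exchange} gives $Y\setminus Z\subseteq X$, and so $|Y|\le p|X|$. This implies~\eqref{eq:pack}.

\section{Proofs}\label{apx:proofs}
In the proofs of Theorems~\ref{thm:free}--\ref{thm:closed}, we put $m=e(O_1,O_2)$ and assume $m\ge1$.

\subsection{Proof of Theorem~\ref{thm:free}}
\begin{proof}
Each operation has $O(n)$ outcomes, which gives the running time. Consider the iteration with the correct $m$, and suppose that every pair found has efficiency less than $m/(2R)=\theta k_1k_2/2$. We claim that every listed $A\subseteq V_b$ and every $B\subseteq V_\ob$ satisfy
\begin{equation}\label{eq:sparse}
e(A,B)\le\theta\bigl(|A||B|+|A|k_\ob+k_b|B|\bigr).
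\end{equation}
Otherwise the inequality also fails for the set of size $|B|$ chosen by the algorithm. With $x=|A|/k_b$ and $y=|B|/k_\ob$, the resulting pair has efficiency at least
\[
\frac{\theta k_1k_2\,(xy+x+y)}{\max(x,1)\max(y,1)\,\bigl(\min(x,1)+\min(y,1)\bigr)}\ge\frac{\theta k_1k_2}{2},
\]
which is a contradiction.

Apply~\eqref{eq:sparse} with $A=T_b$. Taking $B=V_\ob$ shows that all degrees in $G'$ are at most $3\theta n$. Taking $B=O_\ob$ shows that removing $T_1$ and $T_2$ destroys at most $6m/R\le m/2$ edges of $(O_1,O_2)$. After removing them, repeatedly delete from $O_b$ any vertex with fewer than
\[
m/(8k_b)=R\theta k_\ob/8
\]
neighbors in $O_\ob$. This destroys at most $m/4$ edges. We keep the names $O_1,O_2$ for the nonempty sets that remain.

Write $\theta=n^{-\lambda}$. Since $1\le m\le k_1k_2\le n^2$, we have $1/4\le\lambda\le3$. For a set $A\subseteq V_b$ in $G'$ with $S=A\cap O_b\neq\emptyset$, define
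\[
\Psi(A)=\frac{|S|}{k_b|A|^{\lambda}}\le1 .
\]
We show that some operation multiplies $\Psi$ by $\Omega(n^\epsilon)$. Let $B$ be as in operation (1), and let $A'$ be the outcome of that operation. By definition, $e(A,B)\ge2\theta(|A|+k_b)|B|$. Hence~\eqref{eq:sparse} gives $e(A,B)\le2\theta|A|k_\ob$, and so $|A'|\le32|A|/R$.

\paragraph{Case (i)} Suppose that $|S\cap A'|\ge|S|/2$. Then operation (1) multiplies $\Psi$ by at least $\frac12(R/32)^\lambda=\Omega(n^{1/16})$.

If this case does not hold, there are at least $|S|R\theta k_\ob/32$ edges between $S$ and $O_\ob\setminus B$. We distinguish two further cases.

\paragraph{Case (ii)} Suppose that $|A|\ge k_b$. Some $v\in O_\ob\setminus B$ has at least $|S|R\theta/32$ neighbors in $S$, and it has at most $4\theta|A|$ neighbors in $A$. Operation (2) multiplies $\Psi$ by $\Omega(R\theta^{1-\lambda})=\Omega(Rn^{-\lambda(1-\lambda)})$.

\paragraph{Case (iii)} Suppose that $|A|<k_b$. Each vertex of $O_\ob\setminus B$ has at most $4\theta k_b$ neighbors in $A$. Therefore
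\[
\frac{|N(A)\cap O_\ob|}{k_\ob}\ge\frac{R}{128}\cdot\frac{|S|}{k_b},\qquad |N(A)|\le3\theta n|A|.
\]
Operation (3) multiplies $\Psi$ by $\Omega(R(\theta n)^{-\lambda})=\Omega(Rn^{-\lambda(1-\lambda)})$.

\medskip
Since $\lambda(1-\lambda)\le1/4$, the gain is at least $n^{\epsilon/2}$ in every case. A singleton of $O_1$ has $\Psi\ge1/n$. After $\lceil3/\epsilon\rceil$ operations we obtain $\Psi>1$, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{apx:general}
We first fix the parameters. Let $\gamma>0$ be sufficiently small in terms of $\epsilon$, and put $c_j=\gamma^{-1}(1+\gamma)^{-j}$. Let $K$ be the first index with $c_K\le\sqrt\gamma$, so that $c_K\ge\sqrt\gamma/2$. Set
\[
\eta=\gamma^2/K,\qquad T=\lceil4/(\gamma\eta)\rceil,\qquad D=(5T)^{K+2}.
\]
In this subsection and the next, $\log$ has base $n$. The constants in $O(\gamma)$ and $O(\sqrt\gamma)$ are absolute, and $o(1)$ refers to $n\to\infty$ with $\gamma$ and $p$ fixed.

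A \emph{state} is a tuple $(A_1,A_2,S_1,S_2)$ with $A_b\subseteq V_b$, $S_b\subseteq A_b\cap O_b$, and $e(S_1,S_2)\ge1$. We associate with it the nonnegative numbers
\[
h_b=\log|S_b|,\quad \psi_b=\log\frac{|A_b|}{|S_b|}\quad(b=1,2),\qquad
h_0=\log e(S_1,S_2),\quad \psi_0=\log\frac{e(A_1,A_2)}{e(S_1,S_2)}.
\]
For a sequence of states and a quantity $z$, we write $z(j)$ for its value in state $j$, and $\Delta_jz=z(j-1)-z(j)$. The proof rests on two lemmas.

\begin{lemma}\label{lem:chain}
There are states $j=0,\dots,K$, nested and decreasing in all four components, and depths $d_j\le D-2$ with $A_b(j)\in\cF_{d_j}$, such that the following hold.
\begin{enumerate}
\item[(a)] We have $h_0(0)\ge\log m-3\gamma$, and $\Delta_j\psi_0\ge c_j\Delta_jh_0-\eta$ for $j\ge1$.
\item[(b)] Let $Q\subseteq A_b(j)$ meet $S_b(j)$. If $Q\in\cF_{d_j+2}$ or $Q=A_b(j+1)$, then
\[
(1+c_j)\log|Q\cap S_b(j)|-\log|Q|\le c_jh_b(j)-\psi_b(j)+2\eta .
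\]
\item[(c)] Consider the graph between $A_1(j)$ and $A_2(j)$, or the graph between $S_1(j)$ and $S_2(j)$. On each side, the maximum degree is at most $n^{2\eta}$ times the average degree. On side $2$, all degrees are within a factor $2$ of each other.
\item[(d)] The set $A_b(j)$ is a disjoint union of blocks from $\mathcal B_b$ with a common size between $|S_b(j)|/(2p)$ and $|S_b(j)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first describe how to \emph{clean} side $b$ of a state. Group the vertices $u\in S_b$ with $\deg_{S_\ob}(u)>0$ by the dyadic classes of $\deg_{A_\ob}(u)$ and $\deg_{S_\ob}(u)$. Some group $S'$ carries at least a $1/L^2$ fraction of $e(S_1,S_2)$. Let $P\supseteq S'$ consist of all vertices of $A_b$ in the same class of $\deg_{A_\ob}$. Put $s=\lceil|S'|/(2p)\rceil$. Replace $A_b$ by $\Pack(P,s)$, and replace $S_b$ by $S'\cap\Pack(P,s)$.

By~\eqref{eq:pack}, at least half of $S'$ remains. Thus $e(S_1,S_2)$ decreases by a factor of at most $4L^2$, and (d) holds for side $b$. In each of the two graphs, the degrees on side $b$ are now within a factor $2$ of each other. Cleaning increases the depth by at most $2$.

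Let $W_j=(5T)^{K+1-j}$. We start from state $-1$, namely $(V_1,V_2,O_1,O_2)$, with $d_{-1}=0$. To construct state $j$, consider the potential
\[
\Phi=c_jh_0-\psi_0=(1+c_j)\log e(S_1,S_2)-\log e(A_1,A_2)\in[-2,2/\gamma].
\]
For $d\ge d_{j-1}$, let $\phi(d)$ be the maximum of $\Phi$ over the states that are contained componentwise in state $j-1$ and have $A_1,A_2\in\cF_d$. This function is nondecreasing. Divide $[d_{j-1},d_{j-1}+W_{j-1}]$ into $T$ intervals of length $5W_j$. One of them, say $[d,d+5W_j]$, satisfies
\[
\phi(d+5W_j)\le\phi(d)+\eta .
\]
Take a state attaining $\phi(d)$, clean side $1$, and then clean side $2$. The result is state $j$, and we set $d_j=d+4$. Note that
\[
d_j+W_j\le d+5W_j\le d_{j-1}+W_{j-1}\le D.
\]
After each of the two cleanings,
\begin{equation}\label{eq:nearmax}
\phi(d)-o(1)\le\Phi\le\phi(d)+\eta .
\end{equation}

State $j-1$ is a candidate in the definition of $\phi(d)$. This gives the second claim in (a). For $j=0$ it gives $(1+c_0)h_0(0)\ge(1+c_0)\log m-2-o(1)$, which implies the first claim.

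For (b), let $Q\in\cF_{d_j+W_j}$, which covers both cases of the statement. Take the state just after side $b$ was cleaned, and replace $(A_b,S_b)$ by $(Q,Q\cap S_b)$. This multiplies $e(S_1,S_2)$ by at least $|Q\cap S_b|/(2|S_b|)$, and it multiplies $e(A_1,A_2)$ by at most $2|Q|/|A_b|$. The new potential is at most $\phi(d)+\eta$. By~\eqref{eq:nearmax},
\[
(1+c_j)\log\frac{|Q\cap S_b|}{|S_b|}-\log\frac{|Q|}{|A_b|}\le\eta+o(1).
\]
Cleaning side $2$ does not change $A_1$ or $S_1$, so (b) and (d) hold for both sides.

Finally, (c) is immediate for side $2$. Cleaning side $2$ decreases $\log e(S_1,S_2)$ by $o(1)$. By~\eqref{eq:nearmax}, it therefore decreases $\log e(A_1,A_2)$ by at most $\eta+o(1)$. It increases no degree on side $1$, so (c) holds for that side as well.
\end{proof}

\begin{lemma}\label{lem:calculus}
Let $\rho,B>0$. Let $f_1,f_2:(0,\infty)\to[0,\rho]$ be nonincreasing step functions with finitely many steps and $\int_0^\infty f_b\le B$. Then
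\[
\int_0^\infty\frac{\rho-\max\{f_1(c),f_2(c)\}}{c^2}\,dc\ \ge\ \frac{3\rho^2}{4B}.
\]
\end{lemma}

\begin{proof}
By rescaling, assume $\rho=B=1$. Then $f_b$ is the tail function of a finitely supported distribution on $[0,\infty)$ with mean at most $1$. Shifting this distribution to the right cannot increase the integral, so assume that the mean is $1$. Such a distribution is a mixture of distributions with mean $1$ and at most two atoms. The integral is concave in each $f_b$, so it suffices to treat these.

Let distribution $b$ have mass $w_b\in(0,1)$ at $t_b\ge1$ and mass $1-w_b$ at $s_b\le1$, where we allow $s_b=t_b=1$. Let $g_b$ equal $t_b$ on $[0,w_b]$ and $s_b$ on $(w_b,1]$. By Fubini's theorem, the integral equals
\[
P=\int_0^1\frac{dx}{\max\{g_1(x),g_2(x)\}}.
\]
By symmetry, assume $s_1\le s_2$. Write $w=w_1$, $z=w_2$, $t=t_2$, and $s=s_2$. If $s=0$, then $P=\infty$, so assume $s>0$. Since $t_1\le1/w$, the denominator is at most $\max\{1/w,g_2\}$ on $[0,w]$. It equals $g_2$ on $(w,1]$.

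If $w\le z$, then Jensen's inequality and $t\ge1$ give
\[
P\ge\int_0^1\frac{dx}{g_2(x)}-w\max\{1/t-w,0\}\ge1-w(1-w)\ge\frac34 .
\]
If $w>z$ and $t\le1/w$, then $P\ge w^2+(1-w)\ge3/4$. If $w>z$ and $t>1/w$, then
\[
P\ge\frac zt+(w-z)w+\frac{1-w}{s}.
\]
Since $zt+(1-z)s=1$, the Cauchy--Schwarz inequality gives
\[
\frac zt+\frac{1-w}s\ge\Bigl(z+\sqrt{(1-z)(1-w)}\Bigr)^2\ge z^2+2z(1-w)+(1-z)(1-w).
\]
Hence $P\ge1-(w-z)+(w-z)^2\ge3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $|\cF_{d+1}|\le3n|\cF_d|^2$, so the running time is polynomial for fixed $D$.

Take the states of Lemma~\ref{lem:chain}, and write the efficiency of the output as $n^{h_0(0)-r}$. By (a), it suffices to show $r\le2-\sqrt3+O(\sqrt\gamma)$. We may assume $r\ge1/5$, and we put $\rho=r-6\sqrt\gamma\ge1/10$. For each state, define
\[
a_b=h_0-h_b,\qquad \beta_b=\psi_0-\frac{\psi_b}{1+\gamma},\qquad
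\pi=h_1+h_2-h_0,\qquad J=\frac{\psi_1+\psi_2}{1+\gamma}-\psi_0-3\sqrt\gamma .
\]
In the graph between $S_1$ and $S_2$, the average degree on side $b$ is $n^{a_b}$ and the edge density is $n^{-\pi}$. In particular, $\pi\ge0$. The definitions give
\begin{equation}\label{eq:budget}
a_b+\beta_b+\pi+J\le h_\ob+\psi_\ob\le1.
\end{equation}
Let $x_b(j)=a_b(0)-a_b(j)$. By (c) and nestedness, $x_b(j)\ge x_b(i)-2\eta$ for $i\le j$.

\paragraph{Step 1: Bounds from the output.}
By (d) and averaging, some pair of blocks in state $j$ spans at least $n^{h_0+\psi_0-\psi_1-\psi_2}/(4p^2)$ edges. Since $k_b\ge|S_b(0)|$, the denominator of its efficiency is at most $2\max_bn^{h_b(j)-h_b(0)}$. Comparing it with the output gives
\[
(\psi_1+\psi_2-\psi_0)(j)\ge r-\max_bx_b(j)-o(1).
\]
As $\psi_1,\psi_2\le1$, it follows that
\begin{equation}\label{eq:round}
J(j)\ge\rho-\max\{x_1(j),x_2(j)\}.
\end{equation}

Next, some $v\in S_\ob(0)$ has at least $n^{a_\ob(0)}$ neighbors in $S_b(0)$. By~\eqref{eq:pack}, the set $N(v)\in\cF_1$ contains a block of $\mathcal B_b$ of size at least $n^{a_\ob(0)}/p$. Together with $\{v\}$, this block has efficiency at least $\min\{n^{h_b(0)},n^{h_0(0)}\}/(2p)$. Hence $r\le\max\{a_b(0),0\}+o(1)$. We conclude that
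\begin{equation}\label{eq:start}
a_1(0),\ a_2(0),\ J(0)\ge\rho .
\end{equation}

\paragraph{Step 2: Bounds along the chain.}
Applying (b) in state $j-1$ to $Q=A_b(j)$ gives $\Delta_j\psi_b\le c_{j-1}\Delta_jh_b+2\eta$. Combining this with (a) and $c_{j-1}=(1+\gamma)c_j$, we obtain
\begin{equation}\label{eq:steps}
\Delta_j\beta_b\ge c_j\Delta_ja_b-3\eta,\qquad \Delta_jJ\le c_j\Delta_j\pi+5\eta .
\end{equation}
Applying (b) to a singleton gives $\psi_b(K)\le c_K+2\eta$. Thus $\beta_b(K)\ge-2\sqrt\gamma$ and $J(K)\le0$.

For $c>0$, let $j(c)$ be the largest $j\in\{1,\dots,K\}$ with $c_j\ge c$, or $0$ if there is none. Define
\[
f_b(c)=\min\Bigl\{\rho,\ \max_{0\le i\le j(c)}x_b(i)\Bigr\},\qquad f=\max\{f_1,f_2\},\qquad
P=\int_0^\infty\frac{\rho-f(c)}{c^2}\,dc .
\]
Each $f_b$ is nonnegative and nonincreasing. It vanishes for $c>c_1$ and is at most $x_b(j(c))+2\eta$. Summation by parts gives $\sum_{j=1}^Kc_j\Delta_ja_b=\int_0^\infty x_b(j(c))\,dc$. Summing the first inequality of~\eqref{eq:steps} therefore yields
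\begin{equation}\label{eq:beta}
\beta_b(0)\ge\int_0^\infty f_b-O(\sqrt\gamma).
\end{equation}

Call an index $0\le t<K$ \emph{terminal} if $J(j)>0$ for all $j\le t$ and $\max_bx_b(t+1)\ge\rho$. For such $t$, we have $f(c)=\rho$ when $c\le c_{t+1}$. By~\eqref{eq:round}, we also have $J(j(c))\ge\rho-f(c)$ when $c>c_{t+1}$. Divide the second inequality of~\eqref{eq:steps} by $c_j$ and sum over $1\le j\le t$. Since $K\eta/c_K=O(\gamma)$, we get
\begin{align*}
\pi(0)&\ge\pi(t)-\frac{J(t)}{c_{t+1}}+\int_{c_{t+1}}^\infty\frac{J(j(c))}{c^2}\,dc-O(\gamma)\\
&\ge\pi(t)-\frac{J(t)}{c_{t+1}}+P-O(\gamma).
\end{align*}
Insert this bound, \eqref{eq:start}, and~\eqref{eq:beta} into~\eqref{eq:budget}. For $b=1,2$ and every terminal $t$, we obtain
\begin{equation}\label{eq:master}
1\ge2\rho+\int_0^\infty f_b+P+\Bigl(\pi(t)-\frac{J(t)}{c_{t+1}}\Bigr)-O(\sqrt\gamma).
\end{equation}

\paragraph{Step 3: Choice of the index.}
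Let $t+1$ be the first index at which $J$ is nonpositive. Then $t$ is terminal by~\eqref{eq:round} and~\eqref{eq:start}. Since $\pi(t+1)\ge0$ and $J(t+1)\le0$, inequality~\eqref{eq:steps} gives $\pi(t)\ge J(t)/c_{t+1}-O(\gamma)$. Put $B=\max_b\int_0^\infty f_b>0$. By~\eqref{eq:master} and Lemma~\ref{lem:calculus},
\[
1\ge2\rho+B+\frac{3\rho^2}{4B}-O(\sqrt\gamma)\ge(2+\sqrt3)\rho-O(\sqrt\gamma).
\]
Since $1/(2+\sqrt3)=2-\sqrt3$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}
\begin{proof}
We keep the notation of the preceding proof and again assume $r\ge1/5$. We show that the term in parentheses in~\eqref{eq:master} contributes a further $\rho$.

By (c) and the degree assumption, every vertex of $A_2(0)$ has at most $8L^2m/k_2$ neighbors in $A_1(0)$. By (a), $a_2(0)\ge\log(m/k_2)-3\gamma$. The quantity $\psi_0-\psi_2$ is the logarithm of the ratio between the two average degrees on side $2$. Hence $\beta_2(0)\le O(\gamma)$, and (c) gives $\beta_2(j)\ge-2\eta$ for all $j$. Summing~\eqref{eq:steps} by parts and using $x_2\ge-2\eta$, we get $\beta_2(j)+c_jx_2(j)\le O(\gamma)$. Together with~\eqref{eq:beta}, this implies
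\begin{equation}\label{eq:frozen}
\beta_2(j)\le O(\gamma),\qquad x_2(j)\le O(\sqrt\gamma)<\rho,\qquad\int_0^\infty f_2\le O(\sqrt\gamma).
\end{equation}
Let $t$ be the last index such that $x_1(j)<\rho$ for all $j\le t$. By~\eqref{eq:round} and~\eqref{eq:frozen}, $J(j)>0$ for $j\le t$. Thus $t<K$, and $t$ is terminal. Below, quantities without an argument refer to state $t$.

The Cauchy--Schwarz inequality gives $\sum_{u\in S_1}\deg_{S_2}(u)^2\ge n^{2h_0-h_1}$. Therefore there is $v\in S_2$ such that $X=N(v)\cap A_1$ satisfies $e(X,S_2)\ge n^{a_1+a_2}$. By (c) and~\eqref{eq:frozen}, $|X|\le n^{a_2+O(\gamma)}$. Choose a dyadic class
\[
Q=\{v'\in A_2:n^y\le\deg_X(v')<2n^y\}\in\cF_{d_t+2}
\]
that carries at least a $1/L$ fraction of $e(X,S_2)$. By (c), each vertex of $X$ has at most $n^{a_1+\psi_0-\psi_1+2\eta}$ neighbors in $A_2$. Hence
\[
\log|Q\cap S_2|\ge a_1+a_2-y-o(1),\qquad
\log|Q|\le a_1+a_2-y+\psi_0-\psi_1+O(\gamma).
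\]
Substitute these bounds into (b) and use $h_2=a_1+\pi$. This gives
\[
c_t\pi\ge(\psi_1+\psi_2-\psi_0)+c_t(a_2-y)-O(\gamma).
\]
We have $\psi_1+\psi_2-\psi_0\ge(1+\gamma)J$ and $c_t\ge\sqrt\gamma/2$. By~\eqref{eq:frozen}, it follows that
\begin{equation}\label{eq:twostep}
\pi(t)-\frac{J(t)}{c_{t+1}}\ge a_2(0)-y-O(\sqrt\gamma).
\end{equation}

We next bound $y$. Since $X\subseteq N(O_2)\subseteq O_1$, the set $X$ is itself a block of $\mathcal B_1$. By~\eqref{eq:pack}, $Q$ contains a block of $\mathcal B_2$ of size $s=\lceil|Q\cap S_2|/p\rceil$. These two blocks span at least $sn^y\ge n^{a_1+a_2-o(1)}$ edges. The logarithm of their efficiency is thus at least
\[
\min\{a_1+h_1(0),\ y+h_2(0)\}-O(\gamma)=h_0(0)-\max\{x_1(t),\ a_2(0)-y\}-O(\gamma).
\]
Hence the maximum on the right is at least $r-O(\gamma)\ge\rho$. As $x_1(t)<\rho$, we obtain $a_2(0)-y\ge\rho$.

Finally, \eqref{eq:frozen} gives $\int f_1\ge\int f-O(\sqrt\gamma)$, and
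\[
\int_0^\infty f+P=\int_0^\infty\Bigl(f(c)+\frac{\rho-f(c)}{c^2}\Bigr)dc\ge\rho\int_0^\infty\min\{1,c^{-2}\}\,dc=2\rho .
\]
Now~\eqref{eq:master} with $b=1$ and~\eqref{eq:twostep} give $1\ge5\rho-O(\sqrt\gamma)$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}
\begin{proof}
Suppose that the subroutine returns efficiency at least $e(O_1,O_2)/R$ for every pair $(O_1,O_2)$. We show that QP has an $RL^{O(1)}$-approximation. The two claims then follow from Theorems~\ref{thm:free} and~\ref{thm:general}, applied with a smaller $\epsilon$. If fewer than $k_b$ vertices remain on side $b$, we call the subroutine with $|V_b|$ in place of $k_b$. This leaves the set of pairs unchanged and can only understate their efficiency.

\paragraph{Step 1: Weights and costs.}
Delete the elements that are infeasible on their own, and set $w_{ij}=0$ if $\{i,j\}$ is infeasible. Let $\kappa_i=\max_\ell\kappa_{\ell i}$. Let $\bar\kappa_i\le1$ be the smallest power of two that is at least $\max\{\kappa_i,1/n\}$. Elements with equal $\bar\kappa_i$ form a \emph{cost class}, and there are at most $L$ such classes. Every feasible set has total $\bar\kappa$-cost at most $2(q+1)$.

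A nonnegative linear objective can be approximated within $O(L^2)$ as follows. Discard the weights below $1/(2n)$ times the largest one, and group the other elements by cost class and dyadic weight class. In a group of cost $\bar\kappa$, take a maximal independent set and truncate it to at most $1/\bar\kappa$ elements. This set is feasible. Its size is at least a constant fraction of the size of any feasible subset of the group.

Apply this method to the diagonal of $W$. Also apply it, for each $i$, to the objective $\sum_{j\in M\setminus\{i\}}w_{ij}$ after contracting $i$ and deducting its costs. An optimal set has at most $q$ elements with $\kappa_i>1/2$. We are therefore done unless half of the optimum comes from off-diagonal pairs of elements with $\kappa_i\le1/2$. Keep only those elements and pairs.

Discard the weights below $1/(4n^2)$ times the largest one, and try each of the $O(L)$ remaining dyadic weight classes. It now suffices to solve the following problem. For a simple graph $G$ and an unknown feasible set $O$, find a feasible set that induces $e(O,O)/(RL^{O(1)})$ edges.

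\paragraph{Step 2: Accumulating pairs.}
Group the nonisolated vertices of $G[O]$ by cost class and by the dyadic class of their degree in $G[O]$. Two groups $O_1,O_2$, possibly equal, satisfy $m=e(O_1,O_2)\ge e(O,O)/L^4$. Consider the run in which $k_b=|O_b|$ and $V_b$ is the cost class of $O_b$. Every vertex of $O_b$ has degree at most
\begin{equation}\label{eq:regular}
2e(O,O)/k_b\le2L^4m/k_b
\end{equation}
in $G[O]$.

By~\eqref{eq:exchange}, deleting at most $p|U_b|$ vertices makes $O_b$ independent in $\cI/U_b$. As long as the loop condition holds, \eqref{eq:regular} shows that these deletions destroy at most $m/2$ edges. Every pair added thus has efficiency at least $m/(2R)$. When the loop ends, $U_1$ and $U_2$ are independent, $|U_b|\le2k_b$, and
\[
E:=e(U_1,U_2)\ge\frac{m}{8pL^4R}.
\]

\paragraph{Step 3: Obtaining one independent set.}
Let $k=\min\{k_1,k_2\}$. In the bipartite graph between $U_1$ and $U_2$, choose dyadic degree classes $X\subseteq U_1$ and $Y\subseteq U_2$ with $E':=e(X,Y)\ge E/L^2$. Let their degrees lie in $[d,2d)$ and $[d',2d')$, respectively. By symmetry, assume $d\le d'$. We have $d'|Y|\le E\le L^2E'$ and $E'\le2d'\min\{|X|,|Y|\}\le4d'k$. Consequently,
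\[
d|Y|\le L^2E',\qquad|Y|\le4L^2k .
\]

Suppose first that $E'\ge32pL^2k$. Let $\sigma$ be the largest power of two that is at most $1/(16pL^2)$. Sample $Y'\subseteq Y$ by including the vertices pairwise independently with probability $\sigma$. By~\eqref{eq:exchange}, we can find $Z\subseteq X$ with $|Z|\le p|Y'|$ such that $M=Y'\cup(X\setminus Z)$ is independent. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\mathbb{E}\,e(Z,Y')
&\le\Bigl(p\,\mathbb{E}|Y'|\cdot\mathbb{E}\sum_{u\in X}\deg_{Y'}(u)^2\Bigr)^{1/2}
\le\bigl(p\sigma|Y|\cdot\sigma E'(1+2\sigma d)\bigr)^{1/2}\\
&\le\sigma E'\Bigl(\frac{4pL^2k}{E'}+2p\sigma L^2\Bigr)^{1/2}\le\frac{\sigma E'}2 .
\end{align*}
We have $\mathbb{E}\,e(X,Y')=\sigma E'$, and each edge of $G$ is counted at most twice. Thus $M$ induces at least $\sigma E'/4$ edges for some outcome. We find one by enumerating a pairwise independent sample space of polynomial size.

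Suppose next that $E'<32pL^2k$, so that $E=O(L^4k)$. By~\eqref{eq:regular}, the edges of $G$ between $O_1$ and $O_2$ contain a matching of size at least $k/(8L^4)$. Greedily add disjoint edges between the two cost classes while their vertex set $M$ remains independent, stopping at $k$ edges. If the process stops earlier, then~\eqref{eq:exchange} shows that at most $p|M|$ vertices of $O$ cover the above matching. In either case, $M$ induces $\Omega(k/L^4)=\Omega(E/L^8)$ edges.

\paragraph{Step 4: Restoring the budgets.}
The set $M$ is a union of at most $2k_1$ elements from the class of $O_1$ and at most $2k_2$ elements from the class of $O_2$. Hence $\sum_{i\in M}\kappa_i\le8(q+1)$. Since each $\kappa_i\le1/2$, we can split $M$ into $O(q)$ parts of total $\kappa$-cost at most $1/2$ each. The union of any two parts is feasible. The best such union retains an $\Omega(1/q^2)$ fraction of the edges induced by $M$.
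\end{proof}

\subsection{Proof of Theorem~\ref{thm:lc}}
\begin{proof}
Group the variables on each side by the dyadic class of their degree. Keep the pair of classes with the largest number $m$ of constraints between them, which is at least a $1/L^2$ fraction of all constraints. If the class on side $b$ has $k_b$ variables, then each of them has degree at most $2L^2m/k_b$.

Let $V_b$ be the set of variable--label pairs of this class, with the partition matroid. Join two such pairs if they satisfy a constraint. Fix a satisfying assignment, and let $O_b\subseteq V_b$ be its labels. Then $e(O_1,O_2)=m$, and the projection property gives $N(O_2)\subseteq O_1$.

Run the loop of Algorithm~\ref{alg:main} with $p=1$. Contraction deletes all labels of the variables that have been assigned. As long as the loop condition holds, at least $m/2$ constraints remain. The remaining parts of $O_1$ and $O_2$ therefore satisfy both hypotheses of Theorem~\ref{thm:closed}. Applying that theorem with $\epsilon/2$, we end with
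\[
e(U_1,U_2)\ge\frac{m}{8L^4n^{1/5+\epsilon/2}}.
\]
The sets $U_1$ and $U_2$ label disjoint sets of variables. Their union is thus a partial assignment that satisfies this many constraints.
\end{proof}

\end{document}
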